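# Robust Utility Maximization over Long Horizons: Comparison of Markets and Preference-Free Worst Case Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We study robust utility maximization over $n$ periods in a possibly incomplete market with bounded returns. In each period the conditional law of the returns ranges over a fixed convex, weakly compact set of measures with common support, none of which is a martingale measure. We show that power utility and power shortfall criteria decide the long-horizon comparison of two such markets for all concave utility functions and all endowments at once. The exact asymptotic rate at which periods in one market can be exchanged for periods in the other is the largest ratio of their robust Rényi divergences.

We then construct a worst case measure that depends neither on the utility function nor on the endowment. If $u$ satisfies the Inada conditions and $1/u'$ is convex, the classical value under this measure lies between the robust values for $n$ and for $n+o(n)$ periods. For the class of all concave utility functions the best possible horizon is $\rho n+o(n)$ with an explicit constant $\rho$. We have $\rho=1$ if and only if the robust growth rate for the utility $x^p$ is convex in $p\in(0,1)$.

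**Keywords:** $f$-divergences, robust utility maximization, least favorable measures, incomplete markets, Rényi divergences, comparison of experiments

**JEL Classification:** D81, G11

**AMS (2020) Subject Classification:** 62B15, 62C20, 91B16, 91G10

## 1 Introduction

An investor who does not know the law of asset returns, and who has the maxmin preferences of Gilboa and Schmeidler [8], faces the problem

$$\text{Maximize }\inf_{Q\in\mathcal Q_n}E_Qu(X)\text{ over all }X\text{ with }\sup_{P\in\mathcal P_n}E_PX\le x.\tag{1}$$

Here $n$ is the number of periods, $\mathcal Q_n$ is a set of subjective measures, and $\mathcal P_n$ is the set of martingale measures. Write $U_n(u,x)$ for the value of (1), and $U_n^Q(u,x)$ for the value of the classical problem under a single measure $Q$. Can one measure do the work of the whole set?

In 2005, Gundel [12] used reverse $f$-projections to reduce the robust problem to the classical one under a worst case measure; see also Schied and Wu [18]. This measure depends in general on $u$ and $x$, although in the example of [12], Section 7, it is the same for logarithmic, exponential and power utility. For complete markets, Schied [17] obtained a measure that serves all investors when the subjective measures form the core of a 2-alternating capacity, as in the theorem of Huber and Strassen [13]. Without such structure, a common worst case measure may fail to exist even for a line segment of measures on three states.

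In this article we determine what is true without a capacity condition when the horizon is long. Time is discrete and returns are bounded. Their conditional law in each period ranges over a fixed convex, weakly compact set of measures with common support which contains no martingale measure. The market may be incomplete, and the set need not be dominated.

Our first result compares two such markets. Let $\Gamma(p)$ be the robust growth rate for the utility $x^p/p$ if $p<1$, $p\ne0$, and for the shortfall criterion $-(x^-)^p/p$ if $p>1$. It is the logarithm of the factor by which one period of optimal trading multiplies the utility. Marking the second market by a prime, we show in Theorem 2 that

$$U_n(u,x)\le U'_N(u,x)\quad\text{for all concave nondecreasing }u\text{ and all }x$$

holds for $N=rn+o(n)$, where $r=\sup_p\Gamma(p)/\Gamma'(p)$, and fails for $N<rn$. Thus a one-parameter family of one-period problems ranks long-horizon markets on behalf of every risk averse investor.

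Our second result answers the question above. In Theorem 3 we construct measures $Q_n^*\in\mathcal Q_n$, independent of $u$ and $x$, such that

$$U_n(u,x)\le U_n^{Q_n^*}(u,x)\le U_{n+o(n)}(u,x)\tag{2}$$

whenever $u$ satisfies the Inada conditions and $1/u'$ is convex. The term $o(n)$ is uniform in $u$ and $x$. This class contains the logarithmic and exponential utilities and all power utilities with relative risk aversion above one. For the class of all concave utilities the right-hand horizon must be replaced by $\rho n+o(n)$, where $\rho$ is the largest ratio of $\Gamma$ to its convex envelope on $(0,1)$. In particular, (2) can be achieved for all investors if and only if $\Gamma$ is convex on $(0,1)$. These statements concern values. We do not claim that the classical optimizer under $Q_n^*$ is robustly optimal, and we give no rate for the term $o(n)$.

The closest earlier result is due to Mu, Pomatto, Strack and Tamuz [16]. They showed that Rényi divergences characterize, generically, the Blackwell order between large i.i.d. samples from two bounded pairs of measures, and they identified the exchange rate. In our language this is the case of complete markets without model uncertainty. Aubrun and Nechita [1] proved a related result for convolution powers. For convex sets of measures with adaptive choice, the error exponents of tests were found by Brandão, Harrow, Lee and Peres [2] and by Mosonyi, Szilágyi and Weiner [15]. Knispel [14] obtained growth rates and an asymptotic worst case model for a fixed power utility in a factor model. Turnpike theorems such as [9, 10] concern a fixed utility function that is close to a power at large wealth; we need no assumption of this kind.

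The difficulty is that the least informative pair of measures changes with the order of the Rényi divergence. So no single pair can be compared with the other market. Moreover, the dual value is not linear in the convex conjugate of $u$, so it is not enough to treat the extreme convex functions. The main idea is to let the dual minimizer change its rule when the density process leaves a corridor. Inside the corridor we use a change of measure. Outside, we use a two-point inequality that is preserved by dynamic programming, a discrete relative of the doubling of variables of Crandall and Lions [4].

Section 2 describes the model, and Section 3 relates it to robust Rényi divergences. Section 4 contains the comparison theorem for density processes. We apply it to markets in Section 5 and to worst case measures in Section 6. Examples follow in Section 7, and a consequence for fund separation in Section 8.

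## 2 Preliminaries

Let $\Omega\subset\mathbb R^d$ be the set of possible one-period excess returns of $d$ assets, and let $\mathcal Q$ be a nonempty set of probability measures on $\Omega$.

**Definition 1** *We call $M=(\Omega,\mathcal Q)$ a market model if the following conditions hold.*

*(A1) $\Omega$ is compact, and $0$ is an interior point of its convex hull.*

*(A2) $\mathcal Q$ is convex and weakly compact, and every $Q\in\mathcal Q$ has support $\Omega$.*

*(A3) No $Q\in\mathcal Q$ has mean zero.*

Condition (A1) excludes arbitrage. If (A3) fails, no investor gains from trading.

Let $\mathcal P$ be the set of all probability measures on $\Omega$ with mean zero. Denote by $\mathcal Q_n$ the set of measures on $\Omega^n$ that are composed of Borel transition kernels with values in $\mathcal Q$. This is the rectangular set of Epstein and Schneider [5]. Define $\mathcal P_n$ in the same way from $\mathcal P$. Both sets are convex, because the kernels of a mixture are convex combinations, with Borel weights, of the kernels of its components.

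A *utility function* is any nondecreasing concave function $u:\mathbb R\to[-\infty,\infty)$ that is not identically $-\infty$. Endowments always satisfy $x>\bar x:=\inf\{u>-\infty\}$. We put

$$v(y):=\sup_{x}(u(x)-xy)\in(-\infty,\infty],\qquad v_\lambda(y):=v(\lambda y)\quad(\lambda\ge0).$$

Let $\mathcal X_n(x)$ be the set of bounded Borel claims $X$ on $\Omega^n$ with $\sup_{P\in\mathcal P_n}E_PX\le x$. Then

$$U_n(u,x):=\sup_{X\in\mathcal X_n(x)}\inf_{Q\in\mathcal Q_n}E_Qu(X),\qquad U_n^Q(u,x):=\sup_{X\in\mathcal X_n(x)}E_Qu(X).$$

A pair $(P,Q)$ of equivalent probability measures is *bounded* if $\log dP/dQ$ is bounded. For convex $f$, its $f$-divergence is $f(P|Q):=E_Qf(dP/dQ)$. This is jointly convex in $(P,Q)$, and it does not increase when a Markov kernel is applied to both measures. The definition of $v$ gives, for every bounded pair in $\mathcal P_n\times\mathcal Q_n$ and every $\lambda\ge0$,

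$$U_n(u,x)\le U_n^Q(u,x)\le v_\lambda(P|Q)+\lambda x.\tag{3}$$

For $p<1$, $p\ne0$, let $u_p(x):=x^p/p$ on $(0,\infty)$, $u_p:=-\infty$ elsewhere, and $x_p:=1$. For $p>1$, let $u_p(x):=-(x^-)^p/p$ and $x_p:=-1$.

**Definition 2** *The robust growth rate of $M$ is*

$$\Gamma(p):=\log\frac{U_1(u_p,x_p)}{u_p(x_p)}\qquad(p\in\mathbb R\setminus\{0,1\}).$$

Finally, let $\mathcal U_1$ be the class of utility functions that are strictly concave and continuously differentiable on $(\bar x,\infty)$, satisfy $u'(\bar x+)=\infty$ and $u'(\infty)=0$, and have a convex function $1/u'$. For such $u$ put $I:=(u')^{-1}=-v'$. The function $t\mapsto I(1/t)$ is the inverse of $1/u'$, so it is concave. Its derivative at $t=1/y$ is $y^2v''(y)$. Hence, for $\lambda>0$, the function $f=v_\lambda$ has the following property:

$$f\text{ is finite, and }f''\text{ has a density for which }y^2f''(y)\text{ is nondecreasing.}\tag{4}$$

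## 3 Robust Rényi Divergences

A *step* is the law of a positive random variable $z$ with $Ez=1$ and bounded $\log z$. A bounded pair $(P,Q)$ defines a step, namely the law of $dP/dQ$ under $Q$. We put

$$\Lambda_z(\alpha):=\log Ez^\alpha,\qquad w(\alpha):=\min(|\alpha|,|\alpha-1|),\qquad D_\alpha(z):=\frac{|\Lambda_z(\alpha)|}{w(\alpha)},$$

and we also write $D_\alpha(P|Q)$. This function extends continuously to $\alpha\in[-\infty,\infty]$, with

$$D_0=-E\log z,\quad D_1=Ez\log z,\quad D_\infty=\operatorname{ess\,sup}\log z,\quad D_{-\infty}=-\operatorname{ess\,inf}\log z.$$

For $\alpha\ge1/2$ it is the Rényi divergence of order $\alpha$ of $P$ from $Q$. For $\alpha\le1/2$ it is the Rényi divergence of order $1-\alpha$ of $Q$ from $P$. We use two standard facts; see [6].

(D1) $D_\alpha$ is nonincreasing on $[-\infty,1/2]$ and nondecreasing on $[1/2,\infty]$.

(D2) For real $\alpha\ne0,1$, $D_\alpha(P|Q)$ is an increasing function of $f_\alpha(P|Q)$, where $f_\alpha(y):=y^\alpha/(\alpha(\alpha-1))$. Hence, for all $\alpha$, it is jointly quasi-convex and does not increase under Markov kernels.

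A *menu* is a nonempty set $\mathcal A$ of steps with a common bound on $|\log z|$. We put $D_\alpha(\mathcal A):=\inf_{z\in\mathcal A}D_\alpha(z)$. An *$\mathcal A$-process* is a martingale $Z$ with $Z_0=1$ such that the conditional law of $Z_{j+1}/Z_j$ belongs to $\mathcal A$ almost surely. Successive conditioning gives

$$D_\alpha(Z_n)\ge nD_\alpha(\mathcal A),\tag{5}$$

while $D_\alpha(Z_n)=nD_\alpha(z)$ for a product of independent copies of $z$.

For a finite menu $\mathcal B$, a *$\mathcal B$-strategy* selects each step from $\mathcal B$ as a Borel function of the previous values of $Z$. If $\mathcal B$ comes from bounded pairs in $\mathcal P\times\mathcal Q$, then a $\mathcal B$-strategy defines a bounded pair in $\mathcal P_n\times\mathcal Q_n$ with density $Z_n$.

**Definition 3** *The robust Rényi divergence $D_\alpha(M)$ is the infimum of $D_\alpha(P|Q)$ over all bounded pairs in $\mathcal P\times\mathcal Q$. We put $\Lambda(\alpha):=-w(\alpha)D_\alpha(M)$ on $[0,1]$ and $\Lambda(\alpha):=w(\alpha)D_\alpha(M)$ elsewhere.*

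Thus $\Lambda$ is the supremum of the functions $\Lambda_z$ on $[0,1]$, and their infimum elsewhere. It is convex on $[0,1]$, but it need not be convex on $\mathbb R$.

**Proposition 1** *The function $\alpha\mapsto D_\alpha(M)$ is finite, positive and continuous on $[-\infty,\infty]$. For every $\epsilon>0$ the following holds.*

*(i) There is a finite menu $\mathcal B$ of bounded pairs in $\mathcal P\times\mathcal Q$ with $D_\alpha(\mathcal B)\le(1+\epsilon)D_\alpha(M)$ for all $\alpha$.*

*(ii) There is a menu $\mathcal A$ with $D_\alpha(\mathcal A)\ge(1-\epsilon)D_\alpha(M)$ for all $\alpha$ such that, for all $n$, $u$ and $x$,*

$$U_n(u,x)\ge\inf_{\lambda\ge0}\Big\{\inf_{Z}Ev_\lambda(Z_n)+\lambda x\Big\},\tag{6}$$

*where $Z$ runs through the $\mathcal A$-processes.*

*Proof First step.* We show that there are $\kappa,C>0$ with the following property: for every $Q\in\mathcal Q$ and $|a|\le\kappa$, some probability measure $P'\le CQ$ has mean $a$.

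By (A1) there are finitely many points of $\Omega$ whose convex hull contains a ball of radius $2\kappa>0$ around $0$. Let $G_i$ be the open balls of radius $\kappa$ around these points. The maps $Q\mapsto Q(G_i)$ are positive and lower semicontinuous on $\mathcal Q$, so they have a common lower bound $1/C>0$. The mean of $Q(\cdot|G_i)$ is within $\kappa$ of the center of $G_i$. Comparing support functions, we see that the convex hull of these means contains the ball of radius $\kappa$. So $P'$ can be chosen as a convex combination of the measures $Q(\cdot|G_i)$.

*Second step.* Let $\eta>0$ be small. Choose a continuous partition of unity $\chi_1,\dots,\chi_k$ on $\Omega$ such that $\chi_i\not\equiv0$ and $\chi_i$ vanishes outside the $\eta$-ball around a point $\omega_i\in\Omega$. By (A2), $q:=\min_{i,Q}E_Q\chi_i>0$. Define a kernel by

$$K(\omega,i):=(1-\eta q)\chi_i(\omega)+\eta q/k.$$

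Then $\mathcal PK$ and $\mathcal QK$ are compact convex sets of strictly positive probability vectors. Let $\mathcal A$ be the menu of all pairs $(PK,QK)$. The divergence of strictly positive vectors is jointly continuous in the vectors and in $\alpha\in[-\infty,\infty]$. Hence $D_\alpha(\mathcal A)$ is continuous in $\alpha$. By (D2), $D_\alpha(\mathcal A)\le D_\alpha(M)$.

Conversely, take $P\in\mathcal P$ and $Q\in\mathcal Q$. Put

$$Q^i:=\frac{K(\cdot,i)\,Q}{QK(i)},\qquad \tilde P:=\sum_iPK(i)\,Q^i.$$

The pair $(\tilde P,Q)$ is bounded, and it is the image of $(PK,QK)$ under the kernel $i\mapsto Q^i$. Its density $\tilde z$ therefore satisfies $D_\alpha(\tilde z)\le D_\alpha(PK|QK)$.

The measure $Q^i$ has mass at most $2\eta$ outside the $\eta$-ball around $\omega_i$. Moreover, $\sum_iK(\omega,i)\omega_i=\omega+O(\eta)$. So the mean of $\tilde P$ is $O(\eta)$, with a constant that depends only on $\Omega$. By the first step there are $\delta=O(\eta)$ and a probability density $z'\le C$ such that

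$$\hat z:=(1-\delta)\tilde z+\delta z'$$

is the $Q$-density of a measure in $\mathcal P$. This measure forms a bounded pair with $Q$.

Write $\|z\|_\alpha:=(E_Qz^\alpha)^{1/\alpha}$. For $\alpha\le1/2$ we have $D_\alpha(z)=-\log\|z\|_\alpha$, and therefore

$$D_\alpha(\hat z)\le D_\alpha(\tilde z)-\log(1-\delta).$$

For $\alpha>1/2$, $\alpha\ne1$, put $\beta:=1-1/\alpha\in(-1,1)$. Then $e^{D_\alpha(z)}=\|z\|_\alpha^{1/\beta}$ and $\|z'\|_\alpha^{1/\beta}\le C$. By Minkowski's inequality, which is reversed for $\alpha<1$, the number $e^{D_\alpha(\hat z)}$ is at most the power mean of order $\beta$ of $e^{D_\alpha(\tilde z)}$ and $C$, with weights $1-\delta$ and $\delta$. This is at most their arithmetic mean, so

$$D_\alpha(\hat z)\le D_\alpha(\tilde z)+C\delta.$$

The remaining values of $\alpha$ follow by continuity. We have shown that $0\le D_\alpha(M)-D_\alpha(\mathcal A)\le O(\eta)$ uniformly in $\alpha$. Hence $D_\alpha(M)$ is finite and continuous.

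For a bounded pair in $\mathcal P\times\mathcal Q$ with density $z$, and $R:=\max_\Omega|\omega|$, the Cauchy–Schwarz inequality gives

$$|E_Q\omega|^2=|E_Q(1-z)\omega|^2\le4R^2E_Q(1-\sqrt z)^2\le4R^2D_{1/2}(z).$$

By (A2), (A3) and (D1), $D_\alpha(M)$ is therefore bounded away from zero. The bound on $D_\alpha(\mathcal A)$ in (ii) follows for small $\eta$. Statement (i) follows from continuity and the compactness of $[-\infty,\infty]$.

*Third step.* Let $\mathcal P^K_n$ and $\mathcal Q^K_n$ be the $n$-period sets built from $\mathcal PK$ and $\mathcal QK$. They are compact and convex, and they contain the images of $\mathcal P_n$ and $\mathcal Q_n$ under $K^{\otimes n}$. Let $V(x)$ be the value of (1) for these sets. A claim $Y$ in the finite model yields the claim $K^{\otimes n}Y$ on $\Omega^n$, so Jensen's inequality gives $U_n(u,x)\ge V(x)$.

The function $V$ is concave and nondecreasing, and $V\ge u$. If $V(x)=\infty$, there is nothing to prove. Otherwise $V$ has a supergradient $\lambda\ge0$ at $x$, and

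$$V(x)-\lambda x=\sup_Y\min_{P,Q}\{E_Qu(Y)-\lambda E_PY\}=\min_{P,Q}v_\lambda(P|Q).$$

Here $Y$ takes values in $\{u>-\infty\}$, and $(P,Q)$ runs through $\mathcal P_n^K\times\mathcal Q_n^K$. The last equality is the minimax theorem [7], which applies because the expression is concave in $Y$ and is affine and continuous on the compact convex set of pairs. The density processes of these pairs are $\mathcal A$-processes, and (6) follows. $\square$

**Lemma 1** *Let $p\in\mathbb R\setminus\{0,1\}$ and $\alpha=p/(p-1)$. Then*

$$\Gamma(p)=(1-p)\Lambda(\alpha),\qquad U_n(u_p,x_p)=e^{n\Gamma(p)}u_p(x_p).$$

*Proof* The conjugate of $u_p$ is $v(y)=-y^\alpha/\alpha$ for $p<1$ and $v(y)=y^\alpha/\alpha$ for $p>1$. For any step $z$,

$$\inf_{\lambda\ge0}\{Ev_\lambda(z)+\lambda x_p\}=(Ez^\alpha)^{1-p}u_p(x_p),$$

and this is an increasing function of $D_\alpha(z)$. Apply (3) to products of a nearly minimizing pair for the upper bound. Apply (5) and (6) for the lower bound. $\square$

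## 4 A Comparison Result for Density Processes

This section does not refer to a market model.

**Theorem 1** *Let $\mathcal A$ be a menu with $D_{1/2}(\mathcal A)>0$, let $\mathcal B$ be a finite menu, and let $0<r<r'$.*

*(i) Assume that $D_\alpha(\mathcal B)\le rD_\alpha(\mathcal A)$ for all $\alpha$. Then there is $n_0$ with the following property. For every $n\ge n_0$ and every lower semicontinuous convex $f:(0,\infty)\to(-\infty,\infty]$, there is a $\mathcal B$-strategy whose process $Z$ satisfies*

$$Ef(Z_n)\le Ef(Z'_N)\quad\text{for all }\mathcal A\text{-processes }Z'\text{ and all }N\ge r'n.$$

*(ii) If the assumption holds only for $\alpha\ge0$, the conclusion holds for all convex $f$ that satisfy (4).*

**Remark 1** If both menus are singletons, (i) is the sufficiency part of Theorem 1 and Proposition 3 in [16]. Our proof does not use their result.

We need three lemmas. Throughout, the constants $c,C>0$ and the meaning of "large $n$" do not depend on the functions $\phi$ and $f$ or on the number $k$.

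For a set $\mathcal C$ of laws on $[-b,b]$ and a nondecreasing function $\phi:\mathbb R\to[0,\infty]$, put

$$T\phi(s):=\inf_{\xi\in\mathcal C}E\phi(s+\xi),\qquad c_\theta(\mathcal C):=\inf_{\xi\in\mathcal C}\frac1\theta\log Ee^{\theta\xi}\quad(\theta>0).$$

As $\theta\downarrow0$, $c_\theta(\mathcal C)$ tends to $c_0(\mathcal C):=\inf_{\xi\in\mathcal C}E\xi$. We write $T'$ for the operator of a second set $\mathcal C'$.

**Lemma 2** *Let $\mathcal C$ be finite, $\epsilon>0$, and $c_\theta(\mathcal C')\ge c_\theta(\mathcal C)+\epsilon$ for all $\theta>0$. Then there is a constant $C$ such that $T^j\phi\le C\,T'^j\phi$ for all $j\ge0$ and all nondecreasing $\phi\ge0$.*

*Proof* For a large constant $L$, put $W(y):=\exp(L^2e^{y/L})$ for $y\le0$. For nondecreasing $\phi,\psi\ge0$, write $\phi\prec\psi$ if

$$\phi(s+y)\le W(y)\psi(s)\quad\text{for all }s\in\mathbb R,\ y\le0.$$

Clearly $\phi\prec\phi$. We show that $\phi\prec\psi$ implies $T\phi\prec T'\psi$. The lemma then follows with $C=W(0)$.

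First let $y\le-2b$, and put $\theta:=Le^{y/L}$. If $L\ge\max(2b,4b^2/\epsilon)$, the bound $e^t\le1+t+t^2$ for $|t|\le1$ gives

$$W(y+a)\le W(y)e^{\theta(a+\epsilon)}\quad\text{for }|a|\le2b.$$

Apply $\phi\prec\psi$ at the point $s+\xi'$ with offset $y+\xi-\xi'$. For $\xi,\xi'\in[-b,b]$ we obtain

$$\phi(s+y+\xi)\,e^{\theta\xi'}\le W(y)\,e^{\theta(\xi+\epsilon)}\,\psi(s+\xi').$$

Now let $\xi$ and $\xi'$ be independent, where the law of $\xi$ attains $c_\theta(\mathcal C)$ and the law of $\xi'$ is any element of $\mathcal C'$. Since $Ee^{\theta\xi'}\ge Ee^{\theta(\xi+\epsilon)}$, taking expectations gives $T\phi(s+y)\le W(y)T'\psi(s)$.

Next let $-2b<y\le0$, and put $a:=\min_{\xi\in\mathcal C}\operatorname{ess\,sup}\xi$. As $\mathcal C$ is finite, $c_\theta(\mathcal C)\to a$ for $\theta\to\infty$. So there is $\theta_0$ with $c_{\theta_0}(\mathcal C')\ge a+2\epsilon/3$. Every $\xi'\in\mathcal C'$ then satisfies

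$$e^{\theta_0(a+2\epsilon/3)}\le e^{\theta_0(a+\epsilon/3)}+e^{\theta_0b}\Pr(\xi'\ge a+\epsilon/3).$$

This probability therefore has a lower bound $\pi>0$ that depends neither on $\xi'$ nor on $L$. Hence

$$T\phi(s+y)\le\phi(s+y+a)\le W(y-\epsilon/3)\,\psi(s+a+\epsilon/3)\le\pi^{-1}W(y-\epsilon/3)\,T'\psi(s).$$

Finally, $W(y-\epsilon/3)/W(y)\le\exp(-\frac\epsilon3Le^{-(2b+\epsilon)/L})\le\pi$ if $L$ is large. $\square$

**Lemma 3** *Let $\mathcal C$ be finite with $m:=c_0(\mathcal C)\ge0$, and let $\epsilon>0$. Let $\phi\ge0$ be nondecreasing and zero on $(-\infty,nm+2\epsilon n]$, and put $\psi_j:=T^{n-j}\phi$. Let $S$ be an adapted process with $S_0=0$ whose increments have conditional laws in $\mathcal C$. Assume that, whenever $j<n$ and $S_j>jm+\epsilon n$, the law of the next increment attains the minimum in $T\psi_{j+1}(S_j)$. Then the following holds for large $n$.*

*(i) $E\phi(S_n)\le e^{-cn}\Theta$, where $\Theta:=\max_{0\le i\le n}\psi_i(im+2\epsilon n+b)$.*

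*(ii) If $c_\theta(\mathcal C')\ge c_\theta(\mathcal C)+5\epsilon$ for all $\theta>0$, then $E\phi(S_n)\le T'^n\phi(0)$.*

*Proof* (i) Put $a_j:=jm+\epsilon n$. The conditional expectation of $\psi_{j+1}(S_{j+1})$ equals $\psi_j(S_j)$ on $\{S_j>a_j\}$. Elsewhere it is at most $\psi_{j+1}(a_{j+1}+b)$. Since $S_0\le a_0$, summation gives

$$E\phi(S_n)\le\sum_{j=1}^n\psi_j(a_j+b).$$

To estimate one term, start a random walk $\tilde S$ at time $j$ in $a_j+b$, with independent increments whose law lies in $\mathcal C$ and has mean $m$. Let $\tau$ be the first time $i$ with $\tilde S_i>im+2\epsilon n$. We have $\psi_i(s)\le E\psi_{i+1}(s+\xi)$ for all $s$ and all $\xi\in\mathcal C$. Moreover, $\psi_n(\tilde S_n)=0$ on $\{\tau>n\}$, and $\psi_\tau(\tilde S_\tau)\le\Theta$ on $\{\tau\le n\}$. Stopping at $\tau\wedge n$ and using Hoeffding's inequality, we get

$$\psi_j(a_j+b)\le\Pr(\tau\le n)\,\Theta\le n\exp\Big(-\frac{(\epsilon n-b)^2}{2b^2n}\Big)\Theta.$$

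This proves (i).

(ii) Let $\tilde T$ be the operator of the laws $\xi'-4\epsilon$ with $\xi'\in\mathcal C'$. Then $T'^n\phi(0)=\tilde T^n\phi(4\epsilon n)$. Put $y_i:=im+3\epsilon n$. Lemma 2 gives

$$\Theta\le C\max_i\tilde T^{n-i}\phi(y_i).$$

The shifted laws have mean at least $m$ and live on an interval of length $2b$. We use $1_{[y,\infty)}(s)\ge1-e^{\theta(y-s)}$ and Hoeffding's lemma. Induction on $i$ yields, for $\theta>0$,

$$\tilde T^i1_{[y,\infty)}(s)\ge1-\exp\big(\theta(y-s-im)+i\theta^2b^2/2\big).$$

For $y=y_i$, $s=4\epsilon n$ and $\theta=n^{-1/2}$, the right-hand side is at least $1/2$ when $n$ is large. Since $\tilde T^{n-i}\phi$ is nonnegative and nondecreasing, it follows that

$$\tilde T^n\phi(4\epsilon n)\ge\tfrac12\tilde T^{n-i}\phi(y_i).$$

Thus $\Theta\le2C\,T'^n\phi(0)$, and (ii) follows from (i). $\square$

Now fix menus $\mathcal A$ and $\mathcal B$ with $|\log z|\le b$, where $\mathcal B$ is finite, and fix $\epsilon>0$. Put

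$$m_+:=D_1(\mathcal B),\qquad m_-:=D_0(\mathcal B),\qquad k_\pm:=e^{\pm n(m_\pm+2\epsilon)}.$$

We say that $Z$ is *in the corridor* at time $j$ if

$$-jm_--\epsilon n\le\log Z_j\le jm_++\epsilon n.$$

Let $H$ be the event that this holds for all $j\le n$. Let $h(k)$ be the maximum of $E[\min(Z_n,k)1_H]$ over all processes whose steps form a deterministic sequence in $\mathcal B$.

**Lemma 4** *Assume that $D_\alpha(\mathcal A)\ge D_\alpha(\mathcal B)+5\epsilon$ for $\alpha\in[0,1]$. For large $n$ we have $h(k_-)\ge k_-/2$, and*

$$h(k)\ge e^{cn}E\min(Z'_n,k)$$

*for all $k\in[k_-,k_+]$ and all $\mathcal A$-processes $Z'$.*

*Proof* Repeat a step with $E\log z=-m_-$. By Kolmogorov's inequality, $H$ has probability at least $1/2$, and $Z_n\ge k_-$ on $H$. This is the first claim.

The function $\ell:=\max_{z\in\mathcal B}\Lambda_z$ is convex. Its right derivative at $0$ is $-m_-$, and its left derivative at $1$ is $m_+$. Choose $\delta\in(0,1/2)$ such that the subgradients of $\ell$ at $\delta$ and at $1-\delta$ are within $\epsilon$ of $-m_-$ and $m_+$, respectively.

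Put $y:=n^{-1}\log k$. We choose $\alpha\in[\delta,1-\delta]$ and $\sigma\in\partial\ell(\alpha)$ as follows. If possible, we take $\sigma=y$. Otherwise we can take either $\alpha=1-\delta$ with $0\le y-\sigma\le3\epsilon$, or $\alpha=\delta$ with $0\le\sigma-y\le3\epsilon$. In every case,

$$\max\{\alpha(\sigma-y),(1-\alpha)(y-\sigma)\}\le3\epsilon w(\alpha).\tag{7}$$

Since $\mathcal B$ is finite, $\sigma=t\Lambda_{z_1}'(\alpha)+(1-t)\Lambda_{z_2}'(\alpha)$ for some $t\in[0,1]$ and two steps that attain $\ell(\alpha)$. Both derivatives lie in $[-m_-,m_+]$. Use $z_1$ in the first $\lfloor tn\rfloor$ periods and $z_2$ afterwards.

Under the probability measure with density $Z_n^\alpha e^{-n\ell(\alpha)}$, the increments of $\log Z$ are independent and have these derivatives as their means. By Kolmogorov's inequality, with probability at least $1/2$ the process $\log Z$ stays within $2b\sqrt n$ of its mean up to time $n$. On this event $H$ occurs and $|\log Z_n-n\sigma|\le4b\sqrt n$.

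We have

$$Z_n^{-\alpha}\min(Z_n,k)=k^{1-\alpha}e^{-\max\{\alpha s,(\alpha-1)s\}},\qquad s=\log(Z_n/k).$$

Undoing the change of measure and using (7), we obtain

$$h(k)\ge\tfrac12k^{1-\alpha}\exp\big(n\ell(\alpha)-3\epsilon w(\alpha)n-4b\sqrt n\big).$$

On the other hand, (5) gives

$$E\min(Z'_n,k)\le k^{1-\alpha}E(Z'_n)^\alpha\le k^{1-\alpha}\exp\big(n\ell(\alpha)-5\epsilon w(\alpha)n\big).$$

As $w(\alpha)\ge\delta$, the second claim follows. $\square$

*Proof of Theorem 1. First step.* Choose positive integers with $r<l'/l<r'$. Let $b$ be a bound for $|\log z|$ on both menus. Replace $\mathcal B$ by the menu of products of $l$ independent copies of its steps. Replace $\mathcal A$ by the menu of all steps with $|\log z|\le l'b$ and $D_\alpha(z)\ge l'D_\alpha(\mathcal A)$ for all $\alpha$. By (5), an old $\mathcal A$-process observed every $l'$ periods is a process for the new menu. A strategy for the new $\mathcal B$ is a strategy for the old one.

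By Jensen's inequality, $Ef(Z_j)$ and $Ef(Z'_j)$ are nondecreasing in $j$. Also, $l'\lceil n/l\rceil\le r'n$ for large $n$. It therefore suffices to treat the case $N=n$ under the assumption

$$D_\alpha(\mathcal A)\ge D_\alpha(\mathcal B)+5\epsilon,\tag{8}$$

for all $\alpha$ in (i) and for $\alpha\ge0$ in (ii). Here $5\epsilon$ is $l'-rl$ times the original value of $D_{1/2}(\mathcal A)$. We enlarge $b$ accordingly and use the notation of Lemma 4.

*Second step.* By (5) and (8), every $\mathcal A$-process satisfies $EZ'_n\log Z'_n>\log k_+$ and $E\log Z'_n<\log k_-$. So $Z'_n$ exceeds $k_+$ with positive probability, and it falls below $k_-$ with positive probability. If $f=\infty$ on $(k_+,\infty)$ or on $(0,k_-)$, there is thus nothing to prove.

Otherwise $f$ is finite on a neighborhood of $[k_-,k_+]$. Up to an affine function, which does not affect the comparison, we can then write

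$$f=F_++F_--g,\qquad g(y):=\int_{[k_-,k_+]}\min(y,k)\,f''(dk).$$

Here $F_\pm\ge0$ are convex, $F_+$ vanishes on $(0,k_+]$, and $F_-$ vanishes on $[k_-,\infty)$. The functions

$$\phi_+(s):=e^{-s}F_+(e^s),\qquad\phi_-(s):=F_-(e^{-s})$$

are nondecreasing, and $\phi_\pm$ vanishes on $(-\infty,nm_\pm+2\epsilon n]$.

For $z\in\mathcal B$, let $\mathcal C_+$ consist of the laws of $\log z$ under the measure with density $z$, and let $\mathcal C_-$ consist of the laws of $-\log z$. Then

$$c_\theta(\mathcal C_+)=D_{1+\theta}(\mathcal B),\qquad c_\theta(\mathcal C_-)=D_{-\theta}(\mathcal B).$$

Define $\mathcal C'_\pm$ in the same way from $\mathcal A$, with operators $T'_\pm$.

*Third step.* Cover $[k_-,k_+]$ by the $O(n)$ intervals $[k_i,ek_i)$, where $k_i:=e^ik_-\le k_+$ and $i\ge0$. Let $\mu_i$ be the $f''$-measure of $[k_i,ek_i)\cap[k_-,k_+]$, and put

$$\Xi:=\max_i\mu_ih(k_i).$$

Fix a maximizing index $i$ and a deterministic sequence that attains $h(k_i)$. Our strategy at time $j$ is the following:

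- In the corridor, use the $(j+1)$-th step of this sequence.
- Above the corridor, use the step prescribed in Lemma 3 for $\mathcal C_+$, $\phi_+$ and $S=\log Z$.
- Below the corridor, use the step prescribed in Lemma 3 for $\mathcal C_-$, $\phi_-$ and $S=-\log Z$.

We apply Lemma 3(ii) under the measure with density $Z_n$ for the plus sign, and under the original measure for the minus sign. Together with backward induction for $Z'$, this gives

$$EF_\pm(Z_n)\le(T'_\pm)^n\phi_\pm(0)\le EF_\pm(Z'_n).\tag{9}$$

On $H$ the strategy follows the deterministic sequence, and $g(y)\ge\mu_i\min(y,k_i)$. Hence $Eg(Z_n)\ge\Xi$. On the other hand, Lemma 4 gives, for large $n$,

$$Eg(Z'_n)\le e\sum_i\mu_iE\min(Z'_n,k_i)\le Cne^{-cn}\,\Xi\le\Xi/2.$$

Therefore

$$Eg(Z_n)-Eg(Z'_n)\ge\Xi/2.\tag{10}$$

Now (9) and (10) prove (i).

*Fourth step.* In case (ii), the function $f$ is finite, and (10) and the plus case of (9) remain valid. Put $\gamma:=k_-^2f''(k_-)$. For $y<k_-$, condition (4) gives

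$$F_-(y)=\int_y^{k_-}(k-y)f''(k)\,dk\le\gamma\log(k_-/y).$$

So $\phi_-(s)\le\gamma s^+$, and the corresponding number $\Theta$ is at most $C\gamma n$. By Lemma 3(i), $EF_-(Z_n)\le\gamma/8$ for large $n$.

Condition (4) also gives $\mu_0\ge\gamma(1-e^{-1})/k_-$. By Lemma 4, $\Xi\ge\mu_0h(k_-)\ge\gamma/4$. Thus $EF_-(Z_n)\le\Xi/2$. Since $F_-\ge0$, inequality (10) absorbs this term, and (ii) follows. $\square$

## 5 Comparison of Market Models

Let $M$ and $M'$ be two market models, possibly with different numbers of assets. Primes now refer to $M'$. By Lemma 1 and Proposition 1,

$$r:=\sup_{p\ne0,1}\frac{\Gamma(p)}{\Gamma'(p)}=\max_{\alpha\in[-\infty,\infty]}\frac{D_\alpha(M)}{D_\alpha(M')}\in(0,\infty).$$

**Theorem 2** *(i) For every $r'>r$ there is $n_0$ such that*

$$U_n(u,x)\le U'_N(u,x)\tag{11}$$

*for all $n\ge n_0$, all $N\ge r'n$, all utility functions $u$ and all $x>\bar x$.*

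*(ii) If (11) holds for some $n$ and $N$ and for all pairs $(u_p,x_p)$, then $N\ge rn$.*

**Remark 2** The following statements are therefore equivalent:

- Every investor $(u_p,x_p)$ weakly prefers one period in $M'$ to one period in $M$.
- Every investor weakly prefers $n+o(n)$ periods in $M'$ to $n$ periods in $M$, with a common term $o(n)$.

If $r<1$, there is a single horizon beyond which all investors weakly prefer $M'$ to $M$, whatever their utility function and their endowment.

*Proof* (i) Choose $\mathcal B$ for $M$ by Proposition 1(i), and $\mathcal A$ for $M'$ by Proposition 1(ii). Take $\epsilon$ so small that $r(1+\epsilon)/(1-\epsilon)<r'$. For each $\lambda\ge0$ apply Theorem 1(i) to $f=v_\lambda$. The resulting strategy defines a bounded pair in $\mathcal P_n\times\mathcal Q_n$. By (3),

$$U_n(u,x)\le\inf_{Z'}Ev_\lambda(Z'_N)+\lambda x,$$

where $Z'$ runs through the $\mathcal A$-processes. Take the infimum over $\lambda$ and use (6) for $M'$.

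(ii) By Lemma 1, inequality (11) for $(u_p,x_p)$ says that $n|\Gamma(p)|\le N|\Gamma'(p)|$. The two growth rates have the same sign. $\square$

## 6 Existence of a Preference-Free Worst Case Measure

We return to a single market model. Let $\check\Gamma$ be the greatest convex minorant of $\Gamma$ on $(0,1)$, and put

$$\rho:=\sup_{0<p<1}\frac{\Gamma(p)}{\check\Gamma(p)}.$$

The transformation $\Lambda\mapsto(1-p)\Lambda(p/(p-1))$ preserves order, and it maps the affine functions of $\alpha$ onto the affine functions of $p$. Hence also $\rho=\sup_{\alpha<0}\Lambda(\alpha)/\check\Lambda(\alpha)$, where $\check\Lambda$ is the greatest convex minorant of $\Lambda$ on $(-\infty,0)$. By (D1),

$$D_0(M)|\alpha|\le\check\Lambda(\alpha)\le\Lambda(\alpha)\le D_{-\infty}(M)|\alpha|\qquad(\alpha<0).$$

So $1\le\rho<\infty$, and we may set $\check\Lambda(0):=0$.

**Theorem 3** *There are measures $Q_n^*\in\mathcal Q_n$ such that for every $\epsilon>0$ there is $n_0$ with the following properties.*

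*(i) For all $n\ge n_0$, $N\ge(1+\epsilon)n$, $u\in\mathcal U_1$ and $x>\bar x$,*

$$U_n(u,x)\le U_n^{Q_n^*}(u,x)\le U_N(u,x).$$

*(ii) The same inequalities hold for all utility functions if $n\ge n_0$ and $N\ge(\rho+\epsilon)n$.*

*The constant $\rho$ is optimal:*

*(iii) If $Q\in\mathcal Q_n$ satisfies $U_n^Q(u_p,1)\le U_N(u_p,1)$ for all $p\in(0,1)$, then $N\ge\rho n$.*

**Remark 3** Being told that $Q_n^*$ is the true law is worth at most $o(n)$ additional periods to every investor in $\mathcal U_1$. A measure with this property for all investors exists if and only if $\Gamma$ is convex on $(0,1)$. The criterion involves only one-period problems, and only investors who are less risk averse than the logarithmic one.

The following lemma shows that convex majorants of $\Lambda$ can be realized approximately by a single pair of measures.

**Lemma 5** *Let $\Psi:\mathbb R\to\mathbb R$ be convex and Lipschitz, with $\Psi=\Lambda$ on $[0,1]$ and $\Psi\ge\Lambda$ elsewhere. Put $\Delta_\alpha:=|\Psi(\alpha)|/w(\alpha)$, defined at $\pm\infty$ as a limit. Let $J\subset[-\infty,\infty]\setminus\{0,1\}$ be finite and $\epsilon>0$. For all large $l$ there is a bounded pair $(P,Q)\in\mathcal P_l\times\mathcal Q_l$ with*

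$$D_\alpha(P|Q)\le(1+\epsilon)\,l\,\Delta_\alpha\quad\text{for all }\alpha\in J.$$

*Proof First step.* Let $\ell_0,\ell_1,\ell_2,\dots$ be affine functions that support $\Psi$ at $0$, at $1$, and at the remaining rational numbers. Then $\sup_i\ell_i=\Psi$. We have $\ell_i(0),\ell_i(1)\le0$ and $\ell_0(0)=\ell_1(1)=0$. Since $\Psi(1/2)<0$, both $\ell_0(1)$ and $\ell_1(0)$ are negative.

Put $c_i:=2^{-i-1}$ for $i\ge2$. For large $t$, the two linear equations

$$\sum_ic_ie^{t\ell_i(0)}=\sum_ic_ie^{t\ell_i(1)}=1$$

have a solution $c_0,c_1\in[1/2,1]$. Let $z_t$ take the value $e^{t(\ell_i(1)-\ell_i(0))}$ with probability $c_ie^{t\ell_i(0)}$. This is a step, and

$$Ez_t^\alpha=\sum_ic_ie^{t\ell_i(\alpha)}.$$

Hence $D_\alpha(z_t)/t\to\Delta_\alpha\ge D_\alpha(M)$ as $t\to\infty$, for every $\alpha\in[-\infty,\infty]\setminus\{0,1\}$.

Let $\eta\in(0,1/3)$. By (D1) and the continuity of $D_\alpha(M)$, convergence on a finite grid suffices to find $t$ with

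$$D_\alpha(z_t)\ge(1-\eta)tD_\alpha(M)\ \text{ for all }\alpha,\qquad D_\alpha(z_t)\le(1+\eta)t\Delta_\alpha\ \text{ for }\alpha\in J.$$

*Second step.* Put $N:=\lceil(1+3\eta)l/t\rceil$, and let $Y$ be a product of $N$ independent copies of $z_t$. Apply Theorem 1(i) with $\mathcal A=\{z_t\}$ and with $\mathcal B$ from Proposition 1(i), with accuracy $\eta$. For large $l$, every lower semicontinuous convex $f$ admits a bounded pair in $\mathcal P_l\times\mathcal Q_l$ with $f(P|Q)\le Ef(Y)$.

Let $[y_-,y_+]$ be the convex hull of the support of $Y$. Let $\mathcal R$ be the convex set of pairs in $\mathcal P_l\times\mathcal Q_l$ with $y_-Q\le P\le y_+Q$. For arbitrary weights $a_\alpha\ge0$, take $f=\sum_{\alpha\in J\cap\mathbb R}a_\alpha f_\alpha$ on $[y_-,y_+]$ and $f=\infty$ elsewhere. We obtain a pair in $\mathcal R$ with

$$\sum_\alpha a_\alpha\big(f_\alpha(P|Q)-Ef_\alpha(Y)\big)\le0.$$

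Each divergence is convex on $\mathcal R$. The set of vectors that dominate $(f_\alpha(P|Q)-Ef_\alpha(Y))_{\alpha\in J\cap\mathbb R}$ for some pair in $\mathcal R$ is therefore convex. By separation, its closure contains $0$. So some pair in $\mathcal R$ satisfies

$$D_\alpha(P|Q)\le D_\alpha(Y)+1=ND_\alpha(z_t)+1$$

for all real $\alpha\in J$. For $\alpha=\pm\infty$ this holds by the definition of $\mathcal R$. It remains to choose $\eta$ small and $l$ large. $\square$

*Proof of Theorem 3. First step.* Fix a small $\epsilon>0$. Choose $\alpha_0<0$ with $D_{\alpha_0}(M)\le(1+\epsilon)D_0(M)$. For $\alpha\le0$ put

$$\Psi_-(\alpha):=\max\big\{(1+\epsilon)D_0(M)|\alpha|,\ (1+\epsilon)\rho\check\Lambda(\alpha)-\epsilon\Lambda(\alpha_0)\big\}.$$

This function is convex and Lipschitz. It dominates $\Lambda$, by its first term on $[\alpha_0,0]$ and by its second term on $(-\infty,\alpha_0]$. Moreover, $\Psi_-\le(1+\epsilon)\rho\Lambda$ everywhere, and $\Psi_-\le(1+\epsilon)\Lambda$ on some interval $[\alpha_1,0]$ with $\alpha_1<0$. Put $\rho_\alpha:=\rho$ for $\alpha<\alpha_1$ and $\rho_\alpha:=1$ otherwise.

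Choose a finite set $J\subset[-\infty,\infty]\setminus\{0,1\}$ that contains $\pm\infty$, $\alpha_1$ and $1/2$. Make it so fine that $D_\alpha(M)$ varies by a factor of at most $1+\epsilon$ between neighboring points.

For each $\beta\in J$ with $\beta>1$, take a bounded pair in $\mathcal P\times\mathcal Q$ whose step satisfies $D_\beta(z_\beta)\le(1+\epsilon)D_\beta(M)$. Let $\Psi_\beta$ equal $\Psi_-$ on $(-\infty,0]$, $\Lambda$ on $[0,1]$, and $\Lambda_{z_\beta}$ on $[1,\infty)$. Its one-sided derivatives at $0$ are $-(1+\epsilon)D_0(M)\le-D_0(M)$. At $1$ they are $D_1(M)\le D_1(z_\beta)$. So $\Psi_\beta$ is convex.

For a common large $l$, Lemma 5 yields bounded pairs $(P_\beta,Q_\beta)\in\mathcal P_l\times\mathcal Q_l$ with

$$D_\alpha(P_\beta|Q_\beta)\le(1+\epsilon)^2l\rho_\alpha D_\alpha(M)\tag{12}$$

for $\alpha=\beta$ and for all $\alpha\in J$ with $\alpha<1$.

*Second step.* Let $\bar P$ and $\bar Q$ be the averages of the measures $P_\beta$ and $Q_\beta$. By (D2), the bounded pair $(\bar P,\bar Q)$ satisfies (12) for all $\alpha\in J$ with $\alpha<1$.

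Let $\beta>1$. Since $\bar Q\ge Q_\beta/|J|$, replacing $Q_\beta$ by $\bar Q$ increases the Rényi divergence of order $\beta$ of $P_\beta$ by at most $\log|J|$. The density $dP_\beta/d\bar Q$ is bounded above. Mixing a sufficiently small multiple of $\bar P$ into $P_\beta$, we obtain a bounded pair $(P'_\beta,\bar Q)$ with

$$D_\beta(P'_\beta|\bar Q)\le D_\beta(P_\beta|Q_\beta)+\log|J|+1.$$

Let $\mathcal B$ be the menu of $(\bar P,\bar Q)$ and the pairs $(P'_\beta,\bar Q)$. All these pairs have the same subjective measure. If $l$ is large, then $D_\alpha(\mathcal B)\le(1+\epsilon)^3l\rho_\alpha D_\alpha(M)$ on $J$. For arbitrary $\alpha$, pass to the next point of $J$ in the direction away from $1/2$ and use (D1). This gives

$$D_\alpha(\mathcal B)\le(1+\epsilon)^4l\rho\,D_\alpha(M)\ \text{ for all }\alpha,\qquad D_\alpha(\mathcal B)\le(1+\epsilon)^4l\,D_\alpha(M)\ \text{ for }\alpha\ge0.$$

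*Third step.* Put $k:=\lceil n/l\rceil$, and let $Q_n^\epsilon\in\mathcal Q_n$ be the marginal of $\bar Q^{\otimes k}$ on the first $n$ periods. Apply Theorem 1(i) to $k$ steps from $\mathcal B$, to the menu $\mathcal A$ of Proposition 1(ii), and to $f=v_\lambda$.

Whatever $f$ is, the strategy defines a bounded pair of the form $(P,\bar Q^{\otimes k})$ with $P\in\mathcal P_{kl}$. Passing to the first $n$ periods does not increase its $v_\lambda$-divergence. As in the proof of Theorem 2, (3) and (6) now give

$$U_n^{Q_n^\epsilon}(u,x)\le U_N(u,x)$$

for all $u$ and $x$, provided that $n$ is large and $N\ge\rho n(1+\epsilon)^5/(1-\epsilon)$. If $u\in\mathcal U_1$, then (4) and Theorem 1(ii) give the same conclusion without the factor $\rho$.

Put $Q_n^*:=Q_n^{\epsilon_n}$, where $\epsilon_n\downarrow0$ sufficiently slowly. The inequality $U_n\le U_n^{Q_n^*}$ is part of (3). This proves (i) and (ii).

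*Fourth step.* Let $Q$ be as in (iii). The function

$$G(p):=\log\big(pU_n^Q(u_p,1)\big)$$

is the supremum of $\log E_QX^p$ over the $Q$-almost surely positive claims in $\mathcal X_n(1)$. So it is convex on $(0,1)$. By (3) and Lemma 1, $n\Gamma\le G\le N\Gamma$. Thus $G/N$ is a convex minorant of $\Gamma$, and $n\Gamma\le N\check\Gamma$. This proves (iii). $\square$

## 7 Two Examples

In both examples $\Omega$ consists of the vertices of a triangle in $\mathbb R^2$ with $0$ in its interior. Then $\mathcal P=\{P\}$, and any strictly positive $P$ can be obtained by placing the triangle suitably. Put $\beta:=1/(1-p)$. By Lemma 1,

$$\Gamma(p)=\min_{Q\in\mathcal Q}\log\|dQ/dP\|_{L^\beta(P)}\qquad(0<p<1).$$

**Example 1** Here $\rho=1$, although there is no common worst case measure at any horizon. Let $P$ be uniform, and let $\mathcal Q$ consist of the measures

$$Q_t=\tfrac17(1+t,\,2-2t,\,4+t),\qquad0\le t\le\tfrac12.$$

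For $p<1$, $p\ne0$, we have

$$\frac d{dt}\sum_iQ_t(i)^\beta\Big|_{t=0}=\beta\,7^{-\beta}(1-2^{\beta-1})^2>0.$$

For $0<p<1$ the sum is convex in $t$ and is to be minimized, so the worst case is $t=0$. For $p<0$ it is concave and is to be maximized, so the worst case has $t>0$.

At horizon $n$ the product of the one-period worst case measure attains the robust value, by Lemma 1. It is the only measure that does so, by strict convexity or concavity. Hence no measure is worst for all $p$. But $\Gamma(p)=\log\|dQ_0/dP\|_{L^\beta(P)}$ is convex on $(0,1)$ by Hölder's inequality. So $\rho=1$, and Theorem 3 provides one measure that serves all investors up to $o(n)$ periods. For a related separation between Chernoff optimality and the minimization of all $f$-divergences, see Gül [11].

**Example 2** The constant $\rho$ can be arbitrarily large. For small $\eta>0$ let $P=(\eta,\frac12-\eta,\frac12)$, and let $\mathcal Q$ be the segment between

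$$Q^1=(\sqrt\eta,\tfrac12-\sqrt\eta,\tfrac12)\quad\text{and}\quad Q^2=(\eta,\tfrac34-\eta,\tfrac14).$$

Let $\eta\to0$. For $0<p<1/2$, the choice $Q^1$ shows that $\Gamma(p)\to0$. For $1/2<p<1$, the first state shows that the density of $tQ^1+(1-t)Q^2$ has $L^\beta(P)$-norm at least $t\eta^{1/2-p}$. So the minimizing $t$ tends to zero, and

$$\Gamma(p)\to\Gamma_0(p):=\frac1\beta\log\frac{(3/2)^\beta+(1/2)^\beta}2.$$

The function $\Gamma_0$ is positive and continuous on $(0,1)$. For $0<\delta<1/4$, convexity gives

$$\check\Gamma(\tfrac12+\delta)\le\Gamma(\tfrac12-\delta)+8\delta\,\Gamma(\tfrac34).$$

Therefore

$$\liminf_{\eta\to0}\rho\ge\frac{\Gamma_0(1/2+\delta)}{8\delta\,\Gamma_0(3/4)},$$

and the right-hand side tends to infinity as $\delta\to0$. Thus Theorem 3(i) does not extend to all utility functions, even in a complete market with three states.

## 8 Fund Separation

Exact fund separation requires special preferences or special return distributions; see Cass and Stiglitz [3]. Theorem 2 gives an approximate version for all investors in any market model.

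For portfolios $h_1,\dots,h_k\in\mathbb R^d$, let $\Pi$ be the orthogonal projection onto their span. In the model $M'=(\Pi\Omega,\Pi\mathcal Q)$ only these funds are traded and observed.

**Proposition 2** *Let $\bar D:=\max_\alpha D_\alpha(M)$ and $\epsilon>0$. There are*

$$k\le1+\frac{2\log(\bar D/D_{1/2}(M))}{\log(1+\epsilon)}$$

*portfolios and a number $n_0$ such that $U_n(u,x)\le U'_N(u,x)$ for all $n\ge n_0$, $N\ge(1+2\epsilon)n$, all utility functions $u$ and all $x>\bar x$.*

*Proof* Form a grid from the point $1/2$ and, on either side of it, the nearest points at which $D_\alpha(M)$ equals $(1+\epsilon)^iD_{1/2}(M)$ for $i\ge1$, as far as these levels are reached. The number of grid points obeys the stated bound. Move any grid point in $\{0,1,\pm\infty\}$ slightly towards $1/2$.

For each grid point $\alpha$ put $p=\alpha/(\alpha-1)$, and choose a claim $X\in\mathcal X_1(x_p)$ that is nearly optimal for $u_p$. The concave envelope of $X$ on the convex hull of $\Omega$ is at most $x_p$ at the interior point $0$. A supergradient $h$ at this point gives $X(\omega)\le x_p+h\cdot\omega$ on $\Omega$. Take these vectors $h$ as the funds.

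The model $M'$ inherits (A1) and (A2). It satisfies (A3) by Jensen's inequality, because the fund for $\alpha=1/2$ strictly improves on not trading. By Lemma 1, $D_\alpha(M')/D_\alpha(M)$ is as close to one as we wish at the grid points. By (D1), we can therefore arrange that

$$\max_\alpha\frac{D_\alpha(M)}{D_\alpha(M')}<1+2\epsilon.$$

Theorem 2(i) completes the proof. $\square$
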